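# Mean Field LQG Social Optimization: The Minimal Number of Moment Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for linear quadratic Gaussian mean field social control with multiplicative noise compute the gains from the moments of one agent, integrated over $l$ time windows. With $n$ states and $m$ inputs, the known rank condition forces $l\ge (n+m)(n+m+1)/2$. This paper determines how far any method using the same exact moments can lower this number. We assume a controllable drift and positive definite weights, and ask for recovery for almost every diffusion coefficient, every initial distribution and a generic probing signal. With one Brownian motion per agent, the minimal number of windows is exactly $\lfloor 2(n+m)/(n+1)\rfloor+1$, which is three whenever $m\le n/2+1$. With fewer windows, plants with different optimal gains can produce identical data. With a known number $r\le n(n+m)$ of Brownian motions, the minimal number has order $r(n+m)/n$. It equals $(2+o(1))r(n+m)/n+O(1)$ if $n\to\infty$ and $r=o(n(n+m))$, and it reaches the quadratic count at $r=n(n+m)$. For one input and one Brownian motion, an algorithm recovers the plant from three windows by solving three linear systems.

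## 1. Introduction

In linear quadratic Gaussian (LQG) mean field social control, many agents with common dynamics cooperate to minimize the sum of their costs. If the dynamics are unknown, one agent can be probed and the gains learned from it can be given to all. This paper asks how many records of that agent are needed.

### 1.1 Social optimum and model-free design

Decentralized strategies with asymptotic social optimality were constructed in [2], and in [3] for multiplicative noise. In the latter case they are given by two algebraic Riccati equations (AREs). Xu, Wang and Shen [1] solved both AREs without the system matrices. Their algorithm stores two arrays for each time window, one of second moments and one of products of means. It requires the second-moment matrices to span all symmetric matrices of order $n+m$, so it needs at least $(n+m)(n+m+1)/2$ windows.

### 1.2 Rank conditions and identifiability

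Rank conditions of quadratic order appear in [4] for deterministic systems, in [5] for stochastic systems, and in [6] for finite-population social control. Weaker data requirements are available without noise [8,9]. The closest identification result is that of Liu and Wang [7]. They estimate the drift first and then recover the diffusion matrix $G$, up to sign, from matrices $GZ_jG^{\mathrm T}$. We use the same two stages. Their sufficient condition [7, Proposition 3.1] is again that the $Z_j$ span all symmetric matrices.

Whether data determine a controller at all is the question of data informativity [10]. For $n=1$, recovering $G$ is generalized phase retrieval [11,12,13]. We borrow two ideas from that literature: counting dimensions of incidence sets, and removing a finite ambiguity by one more generic measurement. In quantum tomography, a bounded number of input states is known to characterize a unitary gate [14]. In our problem $G$ is rectangular, there may be several noise sources, and the $Z_j$ are produced by the unknown plant itself.

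### 1.3 Motivation and contribution

Each policy evaluation in [1] takes one scalar equation from a window. However, the two arrays of a window satisfy two matrix equations. The mean array involves only the drift. Once the drift is known, the other array involves only the diffusion, and it has a low-rank structure when there are few Brownian motions.

Let $p=n+m$, and let $l^*$ be the minimal number of windows in the generic sense of Definition 2.2. For a controllable drift and positive definite weights, the contributions are as follows.

1). For the model of [1], which has one Brownian motion per agent, $l^*=\lfloor 2p/(n+1)\rfloor+1$ (Theorem 3.2).

2). For $r\le np$ Brownian motions, $r(p+1)/(2n)\le l^*\le 80rp/n$. Moreover, $l^*=(2+o(1))rp/n+O(1)$ if $n\to\infty$ and $r=o(np)$. At $r=np$, the count $p(p+1)/2$ cannot be improved (Theorem 3.3).

3). For $m=r=1$, the minimum of three windows is attained by linear algebra (Theorem 3.4).

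The lower bounds exhibit two plants with identical data and different optimal gains. Hence they also apply to methods that never identify a model. All results concern exact moment arrays. They do not cover methods that also use the sample paths or the probing waveform, and they give no bound on sampling error.

Section 2 formulates the problem. Section 3 gives the results, Section 4 gives an example, and Section 5 concludes the paper.

### 1.4 Notations

$\mathbb S^k$ is the space of real symmetric $k\times k$ matrices, and $\nu_k=k(k+1)/2$ is its dimension. We write $\mathrm{He}(M)=M+M^{\mathrm T}$, $\|v\|_M^2=v^{\mathrm T}Mv$ and $E=[I_n\ \ 0]\in\mathbb R^{n\times p}$. Expectation is $\mathbb E$, and a star denotes the adjoint of a linear map.

A property is *generic* on a vector space if it holds outside the zero set of a nonzero continuous polynomial. We often use the following *dimension count*. Suppose that each point of a semialgebraic set of dimension $e$ imposes, semialgebraically, more than $e$ independent linear conditions on a vector $y$. Then a generic $y$ meets the conditions of no point, because the incidence set has smaller dimension than the space of $y$.

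## 2. Problem Description and Preliminaries

Agent $i$, $1\le i\le N$, has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics
$$\mathrm dx_i=(Ax_i+Bu_i)\,\mathrm dt+\sum_{s=1}^r(C_sx_i+D_su_i)\,\mathrm dw_{is},\tag{1}$$
where the $w_{is}$ are independent standard Brownian motions and $1\le r\le np$. The model of [1] is $r=1$. With $x_{(N)}$ the average state, the social cost is
$$\sum_{i=1}^N\mathbb E\int_0^\infty\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\,\mathrm dt .$$
The following assumptions hold throughout.

**(A1)** The initial states are independent and identically distributed, have finite second moments, and are independent of the noise.

**(A2)** The number $r$ and a mean square stabilizer $K_0$ of (1) are known.

**(A3)** $Q>0$, $R>0$, $(A,B)$ is controllable, and $(A,\sqrt Q(I-\Gamma))$ is observable.

Controllability and $Q>0$ are stronger than the standing assumptions of [1]. Drop the agent index and put
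$$z=\begin{bmatrix}x\\u+K_0x\end{bmatrix},\quad A_0=A-BK_0,\quad F=[A_0\ \ B],\quad G_s=[C_s-D_sK_0\ \ D_s].$$
For $G=(G_1,\dots,G_r)$, define $\Phi_G:\mathbb S^p\to\mathbb S^n$ by $\Phi_G(Z)=\sum_sG_sZG_s^{\mathrm T}$. The two AREs state that, for all $x$,
$$\min_u\big\{2x^{\mathrm T}PFz+z^{\mathrm T}\Phi_G^*(P)z+\|x\|_Q^2+\|u\|_R^2\big\}=0,\tag{2}$$
$$\min_u\big\{2x^{\mathrm T}\Pi Fz+z^{\mathrm T}\Phi_G^*(P)z+\|x-\Gamma x\|_Q^2+\|u\|_R^2\big\}=0.\tag{3}$$
For the stabilizing solutions, write the minimizers as $u=-Kx$ and $u=-\bar Kx$. The decentralized law is
$$u_i=-Kx_i-(\bar K-K)\,e^{(A-B\bar K)t}\,\mathbb Ex_i(0).\tag{4}$$
For $r=1$, this is the asymptotically optimal law of [1,3]. It depends on the plant only through $F$ and $\Phi_G$.

We use one standard fact [17]. If (1) is mean square stabilizable and $Q,R>0$, then (2) has a unique solution $P>0$, and $K$ is a mean square stabilizer.

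Fix $F$, and let $\mathcal G$ be the set of $G$ for which $K_0$ is a stabilizer. By the Lyapunov inequality, $A_0$ is Hurwitz and $\mathcal G$ is open and star-shaped about $0$. The derivative of (2) with respect to $P$ is the closed-loop Lyapunov operator, which is invertible. Hence $K=K(G)$ is real analytic on $\mathcal G$.

As in [1], one agent is driven by $u=-K_0x+\ell(t)$ with a deterministic probing signal $\ell$. The windows are $I_j=[t_j,t_j+T]$, $1\le j\le l$, where $t_j=t_1+(j-1)T_s$, $t_1\ge0$ and $T,T_s>0$. They may overlap. We take $\ell\in L_2([0,t_l+T],\mathbb R^m)$ and write $\bar x=\mathbb Ex$, $\bar z=\mathbb Ez$. The *record* consists of
$$Z_j=\int_{I_j}\mathbb E[zz^{\mathrm T}]\,\mathrm dt,\quad \Delta_j=\mathbb E[xx^{\mathrm T}]\Big|_{t_j}^{t_j+T},\quad \bar Z_j=\int_{I_j}\bar z\bar z^{\mathrm T}\,\mathrm dt,\quad \bar\Delta_j=\bar x\bar x^{\mathrm T}\Big|_{t_j}^{t_j+T}.$$
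Up to a known change of coordinates, these are the two arrays of [1]. Itô's formula gives
$$\bar\Delta_j=\mathrm{He}(F\bar Z_jE^{\mathrm T}),\tag{5}$$
$$\Delta_j=\mathrm{He}(FZ_jE^{\mathrm T})+\Phi_G(Z_j).\tag{6}$$

**Definition 2.1.** A record is *identifying* if every solution $(F',G')$ of (5)–(6), with $G'\in(\mathbb R^{n\times p})^r$, has $F'=F$ and $\Phi_{G'}=\Phi_G$. It is *ambiguous* if some plant $(F,G')$ with $G'\in\mathcal G$ and $K(G')\ne K(G)$ produces the same record, from the same initial distribution, under some probing signal.

An identifying record determines the gains in (4) and the dynamics of the mean field state. From an ambiguous record, no method can return the correct gain for both plants.

**Definition 2.2.** We say that $l$ windows *suffice* if, for almost every $G\in\mathcal G$ and every initial distribution, the record is identifying for generic $\ell$. The least such $l$ is $l^*$.

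**Remark 2.1.** Sinusoids with infinitely many distinct frequencies in a bounded interval span a dense subspace of $L_2$. A generic property therefore holds for a sum of sufficiently many of them, for almost all amplitudes and phases.

## 3. Minimal Data for Decentralized Control Design

We first describe the records that probing can produce. We then prove a general lower bound, treat one and several Brownian motions, and give the algorithm.

### 3.1 Probing and recovery of the drift

Since $\ell$ is deterministic,
$$Z_j=\begin{bmatrix}X_j&U_j^{\mathrm T}\\U_j&W_j\end{bmatrix},\qquad \bar Z_j=\begin{bmatrix}\bar X_j&U_j^{\mathrm T}\\U_j&W_j\end{bmatrix}.$$
Let $\xi$ list the values of $\bar x$ at the distinct positive endpoints of the windows. Define
$$Z=(Z_1,\dots,Z_l),\qquad \Psi_G(\ell)=(\xi,Z),\qquad \varphi_Z(G)=\big(\Phi_G(Z_j)\big)_{j\le l}.$$
The map $\Psi_G$ is a continuous quadratic polynomial. Since $A_0$ is Hurwitz, (5) determines $\bar X_j$ from $\xi$, $\bar x(0)$ and $U_j$. Thus, for a fixed $F$ and initial distribution, *the record is determined by $\Psi_G(\ell)$ and $\varphi_Z(G)$.*

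The covariance $\Sigma$ of $x$ obeys
$$\dot\Sigma=\mathcal L\Sigma+\Phi_G(\bar z\bar z^{\mathrm T}),\qquad \mathcal L\Sigma=\mathrm{He}(A_0\Sigma)+\Phi_G(E^{\mathrm T}\Sigma E).\tag{7}$$

**Assumption 3.1.** The matrices $\mathcal L^k(\sum_sD_sWD_s^{\mathrm T})$, $k\ge0$, $W\in\mathbb S^m$, span $\mathbb S^n$.

**Remark 3.1.** This rank condition holds for generic $G$, as one example shows. Let $G_s=0$ for $s>1$, let the first column of $D_1$ consist of ones, and let $C_1-D_1K_0=c\,\mathrm{diag}(\lambda_i)$ with distinct primes $\lambda_i$. As $c\to\infty$, the operator $c^{-2}\mathcal L$ tends to entrywise multiplication by the distinct numbers $\lambda_i\lambda_k$, $i\le k$. The matrix of ones is cyclic for this limit.

**Lemma 3.1.** Let $G\in\mathcal G$ satisfy Assumption 3.1.

1). For every initial distribution, $\mathrm d\Psi_G(\ell)$ is onto for generic $\ell$.

2). There are an initial distribution and a signal $\ell^0$ such that $\mathrm d\Psi_G(\ell^0)$ is onto and $Z_1=\dots=Z_l>0$.

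The proof is in Appendix A. By the implicit function theorem, the lemma has two consequences.

**(P1)** A generic property of $(\xi,Z)$ holds for generic $\ell$, because the image of $\Psi_G$ has nonempty interior.

**(P2)** If $\mathrm d\Psi_G(\ell)$ is onto, then $\Psi_{G'}(\ell')=y$ has a solution $\ell'$ for every $(G',y)$ near $(G,\Psi_G(\ell))$.

The mean arrays are not generic matrices, since $\bar\Delta_j$ has rank at most two. We handle them by degenerating to the following case.

**Lemma 3.2.** Suppose $l(n+1)\ge2p$. There are diagonal $X_j\in\mathbb S^n$ and $U_j\in\mathbb R^{m\times n}$ for which the map
$$[H_1\ \ H_2]\in\mathbb R^{n\times p}\ \mapsto\ \big(\mathrm{He}(H_1X_j+H_2U_j)\big)_{j\le l}\tag{8}$$
is injective. If $l(n+1)=2p$, the last rows of $U_1,\dots,U_l$ can be taken to be multiples of one vector.

The proof is in Appendix B.

**Lemma 3.3.** Let $G\in\mathcal G$ satisfy Assumption 3.1, and let $l(n+1)\ge 2p$. For every initial distribution and generic $\ell$, equation (5) determines $F$.

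*Proof.* We need $H\mapsto(\mathrm{He}(H\bar Z_jE^{\mathrm T}))_j$ to be injective. Its minors are polynomials in $(\xi,U_1,\dots,U_l)$, so by (P1) one example is enough. Replacing $(\xi,U_j)$ by $(c\xi,c^2U_j)$ and letting $c\to\infty$, we may assume $\bar x(0)=0$. It remains to find some $\xi$ and some symmetric solutions $\bar Z_j$ of (5) for which the map is injective.

This problem is invariant under state feedback and invertible changes of the state and input coordinates. By pole placement and input scaling, we may take
$$F=[\mathrm{diag}(\lambda_i)\ \ \varepsilon\tilde B],\qquad\lambda_i=\eta^i,$$
with any $\eta>1$ and $\varepsilon>0$. Write $\bar x_i=\sqrt{2\lambda_i}\,y_i$ at the endpoints, and fix $y$ and the $U_j$. As $\varepsilon\to0$, equation (5) gives
$$(\bar X_j)_{ik}\to\frac{2\sqrt{\lambda_i\lambda_k}}{\lambda_i+\lambda_k}\;y_iy_k\Big|_{t_j}^{t_j+T}.$$
As $\eta\to\infty$, this tends to the diagonal matrix with entries $y_i(t_j+T)^2-y_i(t_j)^2$. Choosing $y$ at the endpoints in increasing order produces any positive diagonal matrices.

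By Lemma 3.2, the map (8) is injective for generic diagonal $X_j$ and generic $U_j$, and hence for some positive diagonal $X_j$. Injectivity is an open condition, so it also holds for large $\eta$ and small $\varepsilon$. $\square$

### 3.2 A general lower bound

Let $\delta_r$ be the maximal rank of the derivative $\mathrm d\Phi_G$ of $G\mapsto\Phi_G$. It sends $H=(H_s)$ to the map $Z\mapsto\sum_s\mathrm{He}(H_sZG_s^{\mathrm T})$. We have
$$\delta_1=np,\qquad \frac{r\,\nu_n\nu_p}{np}\le\delta_r\le rnp-\binom r2.\tag{9}$$

For $r=1$, a kernel element satisfies $(a^{\mathrm T}Hb)(a^{\mathrm T}Gb)=0$ for all $a,b$, so $H=0$ if $G\neq0$. The upper bound holds because $H_s=\sum_t\Omega_{st}G_t$ lies in the kernel for every skew matrix $\Omega$.

The lower bound is Terracini's argument. The image of $\mathrm d\Phi_G$ is a sum of $r$ subspaces, one for each $G_s$. Submodularity of dimension therefore makes $\delta_r$ concave in $r$. When the $G_s$ form a basis of $\mathbb R^{n\times p}$, the image contains every map $Z\mapsto(b^{\mathrm T}Zb)aa^{\mathrm T}$. Hence $\delta_{np}=\nu_n\nu_p$, and the bound follows.

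**Theorem 3.1.** Suppose $l\nu_n<\delta_r$. For almost every $G\in\mathcal G$ and every initial distribution, the record is ambiguous for generic $\ell$.

*Proof.* Near $\Phi=0$, equation (2) makes $K$ an analytic function of the linear map $\Phi$. Its derivative $\Lambda$ at $0$ is nonzero. Indeed, let $(P,K)$ be the noise-free solution, and choose $\Phi$ so that $z^{\mathrm T}\Phi^*(P)z=2(u+Kx)^{\mathrm T}Lx$ with $L\neq0$. In this direction the derivative of $P$ is zero and that of $K$ is $R^{-1}L$.

Let $\mathcal X$ be the set of pairs $(G,Z)$ at which $\mathrm d\varphi_Z(G)$ has maximal rank, and put
$$\mathcal N=\{\mathrm d\Phi_G(H):\ (G,Z)\in\mathcal X,\ H\in\ker\mathrm d\varphi_Z(G)\}.$$
Since $l\nu_n<\delta_r$, we have $\mathcal N\ne\{0\}$. The substitution
$$(G_s,H_s,Z_j)\mapsto(SG_sV,\ SH_sV,\ V^{-1}Z_jV^{-\mathrm T})$$
shows that $\mathcal N$ is invariant under $GL_n\times GL_p$. This group acts irreducibly on the linear maps from $\mathbb S^p$ to $\mathbb S^n$, so $\mathcal N$ spans them. Consequently $\Lambda(\mathrm d\Phi_G(H))\neq0$ for some triple $(G,Z,H)$ as above. Replacing $G$ by $tG$ with small $t>0$ gives a point of $\mathcal X$ with $G\in\mathcal G$ and
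$$\ker\mathrm d\varphi_Z(G)\not\subset\ker\mathrm dK(G).\tag{10}$$

Membership in $\mathcal X$ and (10) follow from the nonvanishing of two minors. These are analytic on the connected set $\mathcal G$ and polynomial in $Z$. So, for almost every $G$, both properties hold for generic $Z$. By (P1) and Lemma 3.1, they hold for generic $\ell$, together with surjectivity of $\mathrm d\Psi_G(\ell)$.

The constant rank theorem now gives $G'$ arbitrarily near $G$ with $\varphi_Z(G')=\varphi_Z(G)$ and $K(G')\ne K(G)$. By (P2), some $\ell'$ has $\Psi_{G'}(\ell')=\Psi_G(\ell)$. The two records coincide. $\square$

### 3.3 The exact threshold for one Brownian motion

Let $r=1$. The next lemma excludes all competing diffusion matrices, including distant ones.

**Lemma 3.4.** Suppose $\operatorname{rank}G=n$ and $l(n+1)>2p$. For generic $Z$, the equation $\varphi_Z(G')=\varphi_Z(G)$ implies $G'=\pm G$.

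*Proof.* For $\Theta\in GL_k$, let $d(\Theta)$ be the dimension of $\{S\in\mathbb S^k:\Theta S\Theta^{\mathrm T}=S\}$. We first show that
$$\dim\{\Theta:\ d(\Theta)\ge d\}\le k^2+k-2d.\tag{11}$$

It suffices to work over $\mathbb C$. Let the Jordan blocks of $\Theta$ have sizes $a_i$ and eigenvalues $\lambda_i$. Let $k_\pm$ be the total size of the blocks with eigenvalue $\pm1$. Let $n_t(\lambda)$ count the blocks with eigenvalue $\lambda$ and size at least $t$.

Block $(i,j)$ of $S$ lies in a space of dimension $\min(a_i,a_j)$ if $\lambda_i\lambda_j=1$, and it vanishes otherwise. By symmetry of $S$ and the Cauchy–Schwarz inequality,
$$2d(\Theta)\le\sum_{t,\lambda}n_t(\lambda)n_t(1/\lambda)+k_\pm\le\chi+k_\pm,\qquad \chi=\sum_{t,\lambda}n_t(\lambda)^2.$$
Here $\chi$ is the dimension of the centralizer of $\Theta$. At most $k-k_\pm$ eigenvalues differ from $\pm1$. So the matrices with a given Jordan pattern form a set of dimension at most $k^2-\chi+k-k_\pm$. There are finitely many patterns, which proves (11).

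Now change coordinates so that $G=[I\ \ 0]$, and write $G'=[V_1\ \ V_2]$. Let
$$\mathcal S=\{S\in\mathbb S^n:\ G'^{\mathrm T}SG'=G^{\mathrm T}SG\},\qquad d=\dim\mathcal S.$$
The equation $\varphi_Z(G')=\varphi_Z(G)$ imposes $l(\nu_n-d)$ independent linear conditions on $Z$.

Each $S\in\mathcal S$ satisfies $V_1^{\mathrm T}SV_1=S$ and $V_2^{\mathrm T}SV_1=0$. The first identity shows that $SV_1$ and $S$ have the same range. Thus $V_1^{\mathrm T}$ maps this range onto itself, and $V_2^{\mathrm T}$ annihilates it. Let $\mathcal V$ be the sum of these ranges and $k=\dim\mathcal V$. The restriction $\Theta$ of $V_1^{\mathrm T}$ to $\mathcal V$ is invertible, and $d\le d(\Theta)\le\nu_k$.

The matrix $G'$ is specified by $\mathcal V$, by $\Theta$, and by the values of $G'^{\mathrm T}$ on $\mathcal V^\perp$. By (11), the matrices with given $(k,d)$ form a set of dimension at most
$$k(n-k)+(k^2+k-2d)+(n-k)p=np-k(m-1)-2d.$$
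Put $f(k)=(l-2)\nu_k-k(m-1)$. The number of conditions minus this dimension is
$$f(n)-f(k)+(l-2)(\nu_k-d).\tag{12}$$

The hypothesis gives $l\ge3$ and $f(n)=l\nu_n-np>0$. Since $f$ is convex and $f(0)=0$, we have $f(k)<f(n)$ for $k<n$. So (12) is positive unless $k=n$ and $d=\nu_n$. In that case $V_2=0$ and $\Theta$ preserves every symmetric matrix, so $G'=\pm G$. The dimension count excludes all other $G'$. $\square$

**Theorem 3.2.** For $r=1$,
$$l^*=\left\lfloor\frac{2(n+m)}{n+1}\right\rfloor+1.$$
More precisely, the following hold.

1). Let $l(n+1)>2p$, and let $G\in\mathcal G$ have rank $n$ and satisfy Assumption 3.1. For every initial distribution, the record is identifying for generic $\ell$.

2). Let $l(n+1)<2p$. For almost every $G\in\mathcal G$ and every initial distribution, the record is ambiguous for generic $\ell$.

3). Let $l(n+1)=2p$. For almost every $G\in\mathcal G$, there are an initial distribution and a nonempty open set of signals for which the record is ambiguous.

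*Proof.* Part 1) follows from Lemmas 3.3 and 3.4 and (P1). Part 2) is Theorem 3.1 with $\delta_1=np$.

For part 3), we may assume that $G$ has rank $n$, satisfies Assumption 3.1, and has $\mathrm dK(G)\ne0$. The last property holds almost everywhere, by (10) with $l=1$. The map $\varphi_Z$ now acts between spaces of equal dimension.

For $v,y\in\mathbb R^p$ with $v^{\mathrm T}y\ne0$, and for $\tilde Z\in(\mathbb S^p)^l$, set
$$\sigma=I-\frac{2yv^{\mathrm T}}{v^{\mathrm T}y},\qquad Z_j=\tfrac12\big(\tilde Z_j+\sigma\tilde Z_j\sigma^{\mathrm T}\big).\tag{13}$$
Since $\sigma^2=I$, we have $\varphi_Z(G'\sigma)=\varphi_Z(G')$ for all $G'$. Also, $Z_j=\tilde Z_j$ whenever $\tilde Z_jv$ is a multiple of $y$.

First, $\det\mathrm d\varphi_Z(G)$ is a nonzero rational function of $(v,y,\tilde Z)$. To see this, use coordinates with $G=[I\ \ 0]$, so that $\mathrm d\varphi_Z(G)$ is the map (8). Take $X_j,U_j$ from Lemma 3.2, with last rows $c_jy_1^{\mathrm T}$. Complete them to $\tilde Z_j$ by $W_j=c_je_me_m^{\mathrm T}$, where $e_k$ denotes a coordinate vector. For $v=e_p$ and $y=(y_1,e_m)$, we have $v^{\mathrm T}y=1$ and $\tilde Z_jv=c_jy$. Thus $Z=\tilde Z$, and the determinant is nonzero.

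Next, take the experiment of Lemma 3.1, part 2), and let $Z^0>0$ be the common value of its $Z_j$. Choose $y_0\ne0$ with $Gy_0=0$, and put $v_0=(Z^0)^{-1}y_0$. At $(v_0,y_0)$, the reflection $\sigma$ satisfies $\sigma Z^0\sigma^{\mathrm T}=Z^0$ and $G\sigma=G$.

For $v$ near $v_0$, the derivative of $G\sigma$ along $y=y_0+\varepsilon y'$ is $-2(Gy')v^{\mathrm T}/(v^{\mathrm T}y_0)$. These matrices span $\mathbb R^{n\times p}$. Since $\mathrm dK(G)\neq0$, every neighborhood of $(v_0,y_0)$ contains a nonempty open set on which $K(G\sigma)\ne K(G)$.

We can therefore choose $(v,y,\tilde Z)$ so that $G\sigma$ is arbitrarily near $G$, every $Z_j$ is arbitrarily near $Z^0$, the gains differ, and $\mathrm d\varphi_Z(G)$ is invertible. Then $\mathrm d\varphi_Z(G\sigma)$ is invertible too. By the implicit function theorem, each $Z'$ near $Z$ has a $G'$ near $G\sigma$ with
$$\varphi_{Z'}(G')=\varphi_{Z'}(G),\qquad K(G')\ne K(G).$$
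By (P2) at $\ell^0$, both plants attain $(\xi,Z')$ for all $\xi$ near its value at $\ell^0$. The preimage under $\Psi_G$ of this open set of pairs $(\xi,Z')$ is nonempty and open, and it gives ambiguous records.

Generic signals are dense, so parts 1)–3) give the formula for $l^*$. $\square$

### 3.4 Several Brownian motions

For general $r$, we construct one plant at which few windows detect every infinitesimal change of $\Phi_G$.

**Lemma 3.5.** Let $g\ge2$, $J$ and $J'$ be positive integers with $2gJ\le n$, $2gJ'\le p$ and $r\le JJ'$. Put
$$\kappa=\lceil p/g\rceil,\qquad l_0=2\lceil J'\kappa/2\rceil+\lceil16J'\kappa/g\rceil .$$
There are $G$ and $Z\in(\mathbb S^p)^{l_0}$ such that $\mathrm d\varphi_Z(G)$ has rank $rnp-\binom r2$. In particular, this number equals $\delta_r$.

The proof is in Appendix C.

**Theorem 3.3.** For $1\le r\le np$, the following hold.

1). We have
$$\frac{r(p+1)}{2n}\le l^*\le\min\Big\{\frac{80\,rp}{n},\ \frac{p(p+1)}2\Big\}.$$
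In particular, $l^*=p(p+1)/2$ for $r=np$.

2). If $n\to\infty$ and $r=o(np)$, then
$$(2-o(1))\frac{rp}{n}\le l^*\le(2+o(1))\frac{rp}{n}+4.$$
In particular, $2r\le l^*\le2r+4$ for fixed $r,m$ and large $n$.

Below either lower bound, the record is ambiguous in the sense of Theorem 3.1.

*Proof.* We first claim that $l_0+1$ windows suffice if $(l_0+1)(n+1)\ge2p$ and some $\mathrm d\varphi_Z(G)$ with $l_0$ windows has rank $\delta_r$.

The complex Zariski closure $\mathcal Y$ of $\{\Phi_G\}$ is irreducible and has dimension $\delta_r$. Consider the map
$$(\Phi,Z)\mapsto\big((\Phi(Z_j))_{j\le l_0},\,Z\big),\qquad\Phi\in\mathcal Y.$$
Its image and domain have the same dimension. By the fiber dimension theorem, the whole fiber through a point is finite for all points outside a proper subvariety.

Thus, for almost every $G$ and generic $Z$, only finitely many $\Phi'\in\mathcal Y$ agree with $\Phi_G$ on $Z_1,\dots,Z_{l_0}$. Each $\Phi'\ne\Phi_G$ is excluded by almost every $Z_{l_0+1}$. The exceptional tuples form a semialgebraic null set, so they lie in a proper algebraic set. Lemma 3.3 and (P1) now prove the claim.

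In Lemma 3.5 we have $l_0\ge p/g\ge2p/n$. Hence the claim gives
$$l^*\le J'\kappa\,(1+16/g)+3.\tag{14}$$
Also $l^*\le\nu_p$, because $\nu_p$ generic matrices span $\mathbb S^p$.

*Part 1).* The lower bound follows from Theorem 3.1 and (9). For the upper bound there are three cases.

- If $n\le3$, take $l_0=rnp$. A suitable further window raises the rank of $\mathrm d\varphi_Z(G)$ until it equals that of $\mathrm d\Phi_G$. The claim gives $l^*\le rnp+1\le10rp/n$.
- If $r\le n/4$, take $J=r$, $J'=1$ and $g=\lfloor n/(2r)\rfloor\ge n/(3r)$. Then $\kappa\le4.5rp/n$, and (14) gives $l^*\le44rp/n$.
- If $n\ge4$ and $r>n/4$, take $g=2$, $J=\lfloor n/4\rfloor$ and $J'=\lceil r/J\rceil\le14r/n$. If $4J'\le p$, then $\kappa\le0.6p$ and (14) gives $l^*\le80rp/n$. Otherwise $p<56r/n$, and $l^*\le\nu_p\le 56rp/n$.

*Part 2).* By passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$. If $r$ is constant, the second choice above has $g\to\infty$ and $\kappa\le(2+o(1))rp/n+1$.

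If $r\to\infty$, put $a=\max\{1,n/r\}$ and $b=\min\{n,\sqrt{np/r}\}$. Then $b/a\to\infty$. Take
$$g=\lceil\sqrt{ab}\,\rceil,\qquad J=\lfloor n/(2g)\rfloor,\qquad J'=\lceil r/J\rceil .$$
It follows that $g\to\infty$, $J'\sim2gr/n$, $2gJ'=o(p)$ and $\kappa\sim p/g$. Hence $J'\kappa\sim2rp/n$.

In both cases (14) gives the upper bound. Lemma 3.5 also gives $\delta_r=rnp-\binom r2$, so Theorem 3.1 gives $l^*\ge\delta_r/\nu_n=(2-o(1))rp/n$. $\square$

### 3.5 A three-window algorithm

Let $m=r=1$, so that $l^*=3$. Equation (6) is quadratic in $G$, but determinants make its solution linear. The idea comes from Dixon's classical work on symmetric determinantal representations of plane curves [16].

**Algorithm 1. Decentralized control design from three windows**

**[Drift]** Solve (5) for $F$. Set $M_j=\Delta_j-\mathrm{He}(FZ_jE^{\mathrm T})$.

**[Kernel of $G$]** Solve for $\Xi\in\mathbb S^{p}$ the equations
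$$\operatorname{tr}\big(\Xi\operatorname{adj}(Z_1+aZ_2+bZ_3)\big)=\det(M_1+aM_2+bM_3),\tag{15}$$
where $a,b\ge0$ are integers with $a+b\le n$. Choose $L\in\mathbb R^{n\times p}$ of rank $n$ with $L\Xi=0$, and set $Y_j=LZ_jL^{\mathrm T}$.

**[Diffusion]** Find a nonzero solution $\Theta$ of
$$M_jM_1^{-1}\Theta=\Theta Y_jY_1^{-1},\qquad j=2,3.\tag{16}$$
Scale it so that $\Theta Y_1\Theta^{\mathrm T}=M_1$, and set $\hat G=\Theta L$.

**[Output]** Solve (2)–(3) for the plant $(F,\hat G)$ and apply (4).

**Theorem 3.4.** Let $m=r=1$, and let $G\in\mathcal G$ have rank $n$ and satisfy Assumption 3.1. For every initial distribution and generic $\ell$, Algorithm 1 recovers $F$ and $\hat G=\pm G$.

*Proof.* Lemma 3.3 gives $F$, so $M_j=GZ_jG^{\mathrm T}$. Let $\zeta\ne0$ be the vector of signed maximal minors of $G$. It spans $\ker G$. The Cauchy–Binet formula gives $\det(GZG^{\mathrm T})=\zeta^{\mathrm T}\operatorname{adj}(Z)\zeta$ for all $Z\in\mathbb S^p$. Hence $\Xi=\zeta\zeta^{\mathrm T}$ solves (15).

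By (P1), generic uniqueness needs only one example. Take $Z_1=I$, $Z_2=\mathrm{diag}(\lambda_i)$ with distinct $\lambda_i$, and let $Z_3$ be the adjacency matrix of a path. The nodes in (15) determine every polynomial of degree at most $n$ in $(a,b)$. So a solution of the homogeneous system satisfies
$$\operatorname{tr}\big(\Xi\,(sI+Z_2+\varepsilon Z_3)^{-1}\big)\equiv0.$$
Entry $(i,i+k)$ of this inverse is $(-\varepsilon)^k\prod_{t=i}^{i+k}(s+\lambda_t)^{-1}+O(\varepsilon^{k+1})$. If $\Xi\ne0$, choose the least $k$, and then the least $i$, with $\Xi_{i,i+k}\ne0$. The coefficient of $\varepsilon^k$ has a pole at $s=-\lambda_i$, which is a contradiction.

Thus $\ker L=\ker G$, and $G=\Theta_0L$ with an invertible $\Theta_0$ that solves (16). For any other solution, $\Theta\Theta_0^{-1}$ commutes with $M_2M_1^{-1}$ and $M_3M_1^{-1}$. The same example, in order $n$, shows that only scalars do so for a generic triple $(M_j)$. Since $Z\mapsto GZG^{\mathrm T}$ is onto, this holds for generic $Z$. The scaling leaves only the sign. $\square$

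## 4. Example

The numerical example of [1] has $r=1$, $K_0=[6\ \ {-3}]$ and
$$A=\begin{bmatrix}0.3&0.7\\-0.9&0.5\end{bmatrix},\quad B=\begin{bmatrix}0.2\\0\end{bmatrix},\quad C=\begin{bmatrix}0.05&0.03\\0.05&0.02\end{bmatrix},\quad D=\begin{bmatrix}0.05\\0.06\end{bmatrix}.$$
The pair $(A,B)$ is controllable, and $G$ has rank two. For $k=0,1,2$, the entries $(11,12,22)$ of $10^4\mathcal L^k(DD^{\mathrm T})$ are, to one decimal,
$$(25,\ 30,\ 36),\qquad(33.0,\ 12.4,\ -17.9),\qquad(-26.9,\ -57.3,\ -39.2).$$
Their determinant is about $-4.1\times10^4$, so Assumption 3.1 holds. By Theorem 3.4, three windows determine both gains under generic probing.

The following table compares the two counts for $r=1$.

| $(n,m)$ | Windows required in [1] | $l^*$ |
|---|---|---|
| $(2,1)$ | 6 | 3 |
| $(20,1)$ | 231 | 3 |
| $(20,20)$ | 820 | 4 |
| $(100,10)$ | 6105 | 3 |

## 5. Conclusion

Under (A1)–(A3), the number of exact moment windows needed in the generic sense has order $r(n+m)/n$. For one Brownian motion it is exactly $\lfloor2(n+m)/(n+1)\rfloor+1$. The quadratic count is optimal when there are $n(n+m)$ Brownian motions. The exact threshold for $1<r<n(n+m)$, efficient recovery at the threshold beyond $m=r=1$, and the sensitivity to sampling error are not settled here.

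## Appendix A. Proof of Lemma 3.1

Choose $h>0$ smaller than $T_s$ and than every gap between distinct window endpoints. For $v\in L_2([0,h],\mathbb R^m)$, let $\mathcal Q(v)=\int_0^h\mathbb E[zz^{\mathrm T}]\,\mathrm dt$ be generated by $\ell=v$ from $x(0)=0$.

*Step 1. For $0\ne M\in\mathbb S^p$, the quadratic form $\operatorname{tr}(M\mathcal Q(v))$ has infinite rank.*

Partition $M$ according to $z=(x,\ell)$. Let $-\dot Y=\mathcal L^*Y+M_{xx}$ with $Y(h)=0$. By (7), the form equals
$$\int_0^h\bar z^{\mathrm T}\big(M+\Phi_G^*(Y(t))\big)\bar z\,\mathrm dt .$$
Its operator is a compact operator plus multiplication by $M_{\ell\ell}+\sum_sD_s^{\mathrm T}Y(t)D_s$.

Suppose the rank is finite. Then this multiplier vanishes identically. Evaluating at $t=h$ gives $M_{\ell\ell}=0$. Differentiating and using Assumption 3.1 gives $M_{xx}=0$, so $Y=0$.

The remaining operator has kernel $k(t-s)$ for $t>s$ and $k(s-t)^{\mathrm T}$ for $t<s$, where $k(t)=M_{\ell x}e^{A_0t}B$. For each $s\in(0,h)$, the columns of this kernel, as functions of $t$, lie in the range. If $k(t)\not\equiv k(-t)^{\mathrm T}$, one column fails to be analytic exactly at $t=s$. Such functions are linearly independent for distinct $s$, which contradicts finite rank.

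So $k(t)\equiv k(-t)^{\mathrm T}$. The exponents on the two sides lie in opposite open half-planes, and hence $k=0$. Controllability gives $M_{\ell x}=0$, contrary to $M\neq0$.

*Step 2. One short interval.*

Let $\mathcal U$ be the subspace of signals $v$ with $\bar x(h)=0$. It has finite codimension. So the operator $\mathcal T_M$ of the form restricted to $\mathcal U$ still has infinite rank for $M\ne0$.

We use an argument that goes back to Amitsur [15]. Choose $v\in\mathcal U$ maximizing the rank of $M\mapsto\mathcal T_Mv$. Suppose $\mathcal T_Mv=0$. For every $v'$, the vector $\mathcal T_Mv'$ then lies in $\{\mathcal T_{M'}v:M'\in\mathbb S^p\}$, since otherwise the rank would be larger at $v+\varepsilon v'$. Thus $\mathcal T_M$ has finite rank, and $M=0$. It follows that $\mathrm d\mathcal Q(v)$ maps $\mathcal U$ onto $\mathbb S^p$.

*Step 3. All windows.*

By controllability, choose $\ell$ so that on each $I_j'=[t_j+T-h,\,t_j+T]$ the path $\bar z$ is a translate of the path generated by $v$. A perturbation from $\mathcal U$, translated to $I_j'$, changes neither $\xi$ nor $Z_i$ for $i<j$. By (7), its first-order effect on $Z_j$ is $\mathrm d\mathcal Q(v)$.

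These perturbations therefore reach all of $(\mathbb S^p)^l$ with $\xi$ fixed. The affine map $\ell\mapsto\xi$ is onto by controllability. Hence $\mathrm d\Psi_G(\ell)$ is onto. A nonzero minor of this derivative is a continuous polynomial in $\ell$, which proves part 1).

For part 2), repeat $v$ with period $T_s$ on the whole line, aligned with the $I_j'$, and use zero input in between. The corresponding mean path is periodic. Since $K_0$ is a stabilizer, (7) has the periodic solution
$$\Sigma(t)=\int_{-\infty}^te^{\mathcal L(t-s)}\Phi_G\big(\bar z(s)\bar z(s)^{\mathrm T}\big)\,\mathrm ds\ge0.$$
Start from a distribution with this mean and covariance. All the $Z_j$ are then equal, and the derivative is onto as before. Their common value is an interior point of the positive semidefinite cone, so it is positive definite. $\square$

## Appendix B. Proof of Lemma 3.2

Let $q_i\in\mathbb R^l$ list the entries $(X_j)_{ii}$. Let row $j$ of $V_i\in\mathbb R^{l\times m}$ be column $i$ of $U_j$, and let $h_i^{\mathrm T}$ be row $i$ of $H_2$. Entry $(i,k)$ of (8), as a vector indexed by $j$, is
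$$(H_1)_{ik}q_k+(H_1)_{ki}q_i+V_kh_i+V_ih_k.$$
For nonzero, pairwise independent $q_i$, injectivity therefore means that
$$V_kh_i+V_ih_k\in\operatorname{span}(q_i,q_k)\quad\text{for all }i\le k\tag{17}$$
forces every $h_i$ to vanish. The extra property means that the last columns of the $V_i$ are multiples of one vector.

The hypothesis gives $l\ge2$. If $l=2$, then $m=1$, and we let every $V_i$ be one vector that is parallel to no $q_i$.

Let $c=l-2\ge1$. By deleting columns, it is enough to treat the largest allowed value, $m=1+\lfloor c(n+1)/2\rfloor$. The case $n=0$ is empty. For $n=1$, take $[q_1\ \ V_1]$ invertible. We now pass from $(n,m)$ to $(n+2,m+c)$.

Keep generic $q_i,V_i$ for the old indices, so that no entry of $q_i$ is zero. Write vectors of $\mathbb R^l$ as $(y_1,y_2,y')$ with $y'\in\mathbb R^c$, and put $\iota y'=(0,0,y')$. Let $\Lambda$ be a diagonal matrix of order $c$ with distinct nonzero entries. Add two indices $\alpha,\beta$ with $q_\alpha=e_1$ and $q_\beta=e_2$, and use the enlarged matrices
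$$[V_i\ \ 0],\qquad[V_\alpha\ \ \iota],\qquad[V_\beta\ \ \iota\Lambda].$$
Their last columns are multiples of $e_l$.

By induction, (17) forces the first $m$ entries of each old $h_i$ to vanish. Write $h_i=(0,g_i)$, $h_\alpha=(a,g_\alpha)$ and $h_\beta=(b,g_\beta)$. The conditions $(i,\alpha)$, $(\alpha,\alpha)$ and $(\beta,\beta)$ give
$$g_i=q_i'\frac{(V_ia)_2}{q_{i2}}-(V_ia)',\qquad g_\alpha=-(V_\alpha a)',\qquad g_\beta=-\Lambda^{-1}(V_\beta b)'.$$
What remains of (17) is
$$(V_ib)'-\Lambda(V_ia)'+\Lambda q_i'\frac{(V_ia)_2}{q_{i2}}-q_i'\frac{(V_ib)_1}{q_{i1}}=0,\qquad1\le i\le n,$$
$$(V_\alpha a)_2=0,\qquad(V_\beta b)_1=0,\qquad (V_\alpha b)'-\Lambda(V_\alpha a)'+(V_\beta a)'-\Lambda^{-1}(V_\beta b)'=0.$$

For fixed $(a,b)\ne0$, these are $nc+c+2\ge2m$ linear conditions on the matrices $V_i,V_\alpha,V_\beta$. They are independent if $a$ and $b$ are independent.

Suppose instead that $(a,b)=(\sigma h,\tau h)$. The group of conditions with index $i$ still has rank $c$, because $[\tau I-\sigma\Lambda\ \ \tau q_i']$ does. The last conditions become
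$$\sigma(V_\alpha h)_2=0,\qquad\tau(V_\beta h)_1=0,\qquad(\tau I-\sigma\Lambda)\big((V_\alpha h)'-\Lambda^{-1}(V_\beta h)'\big)=0.$$
Their rank drops by at most one, and only for finitely many ratios $(\sigma:\tau)$.

Up to scale, the exceptional pairs $(a,b)$ form a set of dimension $m-1$ and impose at least $2m-1$ conditions. The other pairs form a set of dimension $2m-1$ and impose at least $2m$ conditions. By the dimension count, generic matrices force $a=b=0$. Then $g_i$, $g_\alpha$ and $g_\beta$ vanish too. $\square$

## Appendix C. Proof of Lemma 3.5

We construct linearly independent $G_s$ such that $\ker\mathrm d\varphi_Z(G)$ consists only of the tuples $H_s=\sum_t\Omega_{st}G_t$ with $\Omega$ skew. This property passes to subfamilies, by extending $H$ with zeros. So we may assume $r=JJ'$.

Split the $p$ coordinates into $g$ groups with sizes between $2J'$ and $\kappa$. In group $\gamma$, choose $J'$ disjoint pairs of coordinates, and let $L_b^\gamma$ be the two-row matrix that selects pair $b$. Put
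$$L_b=\mathrm{diag}(L_b^1,\dots,L_b^g)\in\mathbb R^{2g\times p}.$$
For $a\le J$ and $b\le J'$, let $G_{ab}$ have $L_b$ as its $a$-th block of $2g$ rows, and zeros elsewhere.

Let $(H_{ab})$ be a kernel element, and let $H_{ab}^c$ be the $c$-th block of rows of $H_{ab}$. Fix $a,c$, and put $H_b=H_{ab}^c$ and $H_b'=H_{cb}^a$. Block $(c,a)$ of the kernel equation is
$$\sum_b\big(H_bZ_jL_b^{\mathrm T}+L_bZ_jH_b'^{\mathrm T}\big)=0\quad\text{for all }j.\tag{18}$$
Call a solution of (18) *trivial* if $H_b=\sum_d\Omega_{bd}L_d$ and $H_b'=-\sum_d\Omega_{db}L_d$ for some matrix $\Omega$. It suffices to show that all solutions are trivial and that the last $n-2gJ$ rows of each $H_{ab}$ vanish.

*Step 1. A one-sided equation.*

Let $l'=\lceil J'\kappa/2\rceil$ and fix a group $\gamma$. We claim that, for generic symmetric $Z_1^\gamma,\dots,Z_{l'}^\gamma$, the equations
$$\sum_bh_b^{\mathrm T}Z_j^\gamma L_b^{\gamma\mathrm T}=0,\qquad j\le l',\tag{19}$$
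force $h=(h_b)$ to vanish.

A nonzero $h$ imposes two independent conditions on each $Z_j^\gamma$, unless $\mathrm{He}(\sum_bh_by^{\mathrm T}L_b^\gamma)=0$ for some nonzero $y\in\mathbb R^2$. The vectors $L_b^{\gamma\mathrm T}y$ are independent. So the exception means that $h_b=\sum_d\Omega_{bd}L_d^{\gamma\mathrm T}y$ with $\Omega$ skew. Such an $h$ determines $y$ up to scale, and it still imposes one condition on each $Z_j^\gamma$.

Up to scale, the exceptional $h$ form a set of dimension at most $\binom{J'}2<l'$. The others form a set of dimension at most $J'\kappa-1<2l'$. The dimension count proves the claim.

*Step 2. Block diagonal windows.*

Let the first $2l'$ matrices $Z_j$ be block diagonal, with generic blocks $Z_j^\gamma$. For each $a$, the last $n-2gJ$ rows of the $H_{ab}$ satisfy (19) in every group, so they vanish.

For $\gamma\ne\delta$, block $(\gamma,\delta)$ of (18) reads
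$$\sum_b\big(H_b^{\gamma\delta}Z_j^\delta L_b^{\delta\mathrm T}+L_b^\gamma Z_j^\gamma(H_b'^{\,\delta\gamma})^{\mathrm T}\big)=0.$$
Suppose that $Z_j^\gamma=0$ for $j\le l'$, that $Z_j^\delta=0$ for $j>l'$, and that the other blocks are generic. By Step 1, this system then has only the zero solution. The same therefore holds for generic blocks. So $H_b$ and $H_b'$ are block diagonal, with blocks $H_b^\gamma$ and $H_b'^{\,\gamma}$.

We need one more consequence. Suppose $H_b^\gamma=\sum_d\Omega_{bd}L_d^\gamma$ and $H_b'^{\,\gamma}=\sum_d\Omega'_{bd}L_d^\gamma$. Block $(\gamma,\gamma)$ of (18) becomes
$$\sum_{b,d}(\Omega_{bd}+\Omega'_{db})L_d^\gamma Z_j^\gamma L_b^{\gamma\mathrm T}=0,$$
and Step 1 gives $\Omega'=-\Omega^{\mathrm T}$.

*Step 3. Linking the groups.*

Let the remaining $l''=\lceil16J'\kappa/g\rceil$ matrices be generic in $\mathbb S^p$. For $\gamma\ne\delta$, they impose
$$\sum_b\big(H_b^\gamma Z_j^{\gamma\delta}L_b^{\delta\mathrm T}+L_b^\gamma Z_j^{\gamma\delta}(H_b'^{\,\delta})^{\mathrm T}\big)=0.\tag{20}$$
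This holds identically in $Z_j^{\gamma\delta}$ exactly when $\sum_b(H_b^\gamma\otimes L_b^\delta+L_b^\gamma\otimes H_b'^{\,\delta})=0$. Since the selectors are independent, that means
$$H_b^\gamma=\sum_d\Omega_{bd}L_d^\gamma,\qquad H_b'^{\,\delta}=-\sum_d\Omega_{db}L_d^\delta$$
for some $\Omega$.

Call $\gamma$ and $\delta$ *linked* if (20) holds identically for both $(\gamma,\delta)$ and $(\delta,\gamma)$. By Step 2, this happens exactly when $(H,H')$ agrees on both groups with one trivial solution. Linking therefore partitions the groups into classes.

Suppose a nontrivial solution exists. If some class has at least two members, subtract the trivial solution belonging to a largest class. Let $e\ge1$ be the number of groups on which the resulting solution is nonzero. Each of these groups lies in a class of size at most $g/2$. Hence at least $eg/4$ unordered pairs are unlinked.

In each of the $l''$ windows, each unlinked pair imposes a nonzero condition on its own block $Z_j^{\gamma\delta}$. This gives at least $l''eg/4\ge4eJ'\kappa$ independent conditions. Up to scale, the candidates supported on $e$ groups form a set of dimension less than $4eJ'\kappa$. The dimension count excludes them, so every solution of (18) is trivial. $\square$
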